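# THE ASYMPTOTIC BIT RATE OF HIGH-DIMENSIONAL DISTRIBUTED QUADRATIC OPTIMIZATION, ATTAINED BY ERROR COMPENSATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error compensation extracts accurate solutions from coarsely compressed messages. This paper determines how few bits any method can use when high-dimensional data are split among several workers. Each of $m\ge2$ workers holds a $\mu$-strongly convex, $L$-smooth function on $\mathbb R^d$, with $\kappa=L/\mu>1$. The workers have shared randomness and unlimited local computation, and each broadcast bit is counted once. The minimizer of the sum and the local gradients at that point are bounded. As $d\to\infty$ and then $\epsilon\to0$, the least number of bits needed to locate the minimizer within distance $\epsilon$, with probability $2/3$, is $(R+o(1))\,d\log_2(1/\epsilon)$, where

$$R=\frac{m+\sqrt{(m-1+\kappa)(m-1+1/\kappa)}}{2}.$$

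An incremental proximal method with memory-based error compensation attains this rate. The lower bound covers every randomized interactive protocol. It holds already for quadratic functions, in a dimension that is polynomial in the problem parameters.

*Index Terms*— Quadratic optimization, quantization, error compensation, incremental methods, communication complexity.

## 1. INTRODUCTION

When an optimization problem is shared among several machines, exchanging vectors can cost more than computing them. Compressing the vectors lowers this cost [1], and feeding past compression errors into later messages recovers much of the lost accuracy [2, 3]. Khirirat, Magnússon and Johansson [4, 5] quantified the effect for quadratic problems. They showed that filtering the stored error through the Hessian improves the residual error bound of compressed gradient descent by the condition number, and they gave a related result for incremental methods. Other work compresses differences [6, 7], adds acceleration [8], or analyzes particular error feedback recursions tightly [9].

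These results raise the question of how much accuracy a bit can buy under the best possible scheme. For one worker, Lin, Kostina and Hassibi [10] showed that error compensation is optimal within a class of quantized gradient descent methods. They left the case of several workers open.

For several workers, the known lower bounds are of three kinds. The first counts the bits needed to describe minimizers [11, 12], and does not grow with the condition number. The second gives order $d^2$ bits for solving linear systems exactly, with no control of the conditioning [13]; see [14] for later developments. The third grows like $\sqrt\kappa$, but restricts the algorithm, either through span conditions [15, 16] or through oracle access to the functions [17]. It does not cover workers that know their Hessians and encode them arbitrarily. To our knowledge, it was open whether $d\,\mathrm{polylog}(\kappa)\log(1/\epsilon)$ bits suffice for two workers with quadratic functions.

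This paper shows that they do not, and finds the exact leading constant for every $m\ge 2$ and $\kappa>1$. In the broadcast model, for large $d$ and small $\epsilon$, each halving of the error costs $R$ bits per coordinate, and $R$ is of order $m+\sqrt{m\kappa}$. The lower bound uses only quadratics, while the matching method handles all smooth strongly convex functions. The method needs shared randomness and exact solutions of local subproblems.

Several ingredients come from earlier work. The uncompressed iteration is a splitting method closely related to Point-SAGA [18]. We compress differences as in [6, 7], using a random spherical code [19]. The lower bound borrows non-backtracking variables from approximate message passing [20], and the removal of correlations by conditioning from [21]. One lemma follows the round-by-round pattern of pointer-chasing arguments [22].

### 1.1. Notations

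We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. For a stacked vector $y=(y_1,\dots,y_m)$ with blocks in $\mathbb R^d$, we set $(Jy)_i=\sum_{j\ne i}y_j$. Mutual information $I(\cdot\,;\cdot)$ and relative entropy $\mathrm{KL}$ are measured in nats. Throughout, $m\ge2$, $\kappa=L/\mu>1$ and

$$R=\tfrac12\Big(m+\sqrt{(m-1+\kappa)(m-1+1/\kappa)}\Big).$$

## 2. COMPRESSION

We consider the problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x)=\sum_{i=1}^m f_i(x),\tag{1}$$

where only worker $i$ knows $f_i$. Let $\mathcal F_d$ be the class of instances in which every $f_i$ is $\mu$-strongly convex and $L$-smooth, and the minimizer $x^\star$ satisfies

$$\|x^\star\|\le1,\qquad \sum_{i=1}^m\|\nabla f_i(x^\star)\|^2\le m^2L^2.\tag{2}$$

Let $\mathcal Q_d\subset\mathcal F_d$ consist of the instances in which every $f_i$ is quadratic.

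**Definition 1.** *In a* $B$-bit protocol, *the workers broadcast at most $B$ bits in total, one at a time. The previous bits and a shared random string determine who speaks next. The speaker's bit is any measurable function of these and of its own $f_i$. The output $\hat x$ is a function of all the bits and the random string.*

This includes parameter-server methods in which only the uplink is charged. It allows any compressor, any memory and any use of local Hessians. For the upper bound we need only the following compressors.

**Definition 2.** *A random map $Q:\mathbb R^d\to\mathbb R^d$ is a* $(\theta,\Delta)$-compressor, *where $0<\theta\le1$, if for all $z$*

$$\mathbb E\,Q(z)=\theta z,\qquad \mathbb E\|Q(z)\|^2\le\theta(\|z\|^2+\Delta^2).$$

An example is the *spherical quantizer* of rate $\beta>0$. Draw $2^{\lceil\beta d\rceil}$ independent uniform unit vectors from the shared randomness, and let $c$ be the one best aligned with $z\neq0$. By symmetry, $\mathbb Ec=\sqrt\theta\,z/\|z\|$ for some $\theta$ that does not depend on $z$. Round $\|z\|$ without bias to an adjacent multiple $\varrho$ of $\Delta$. Then $Q(z)=\sqrt\theta\,\varrho c$, with $Q(0)=0$, satisfies Definition 2.

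A spherical cap $\{c:c_1\ge t\}$ with $0<t<1$ has probability $(1-t^2)^{d/2+o(d)}$. Hence $\theta\to1-4^{-\beta}$ as $d\to\infty$.

## 3. COMPRESSED INCREMENTAL METHOD

The method and the hard instances use the same constants. Define

$$\lambda=1-\frac mR,\qquad \omega=\frac{\lambda}{m-1},\qquad \sigma=\frac{2(m-2)\omega}{1+\lambda},\qquad \varphi(t)=\frac1m-\frac t{1+t}.$$

Let $h$ and $-v$ be the positive and negative roots of $t^2+\sigma t-\omega$. Thus $hv=\omega$ and $v-h=\sigma$.

**Lemma 1.** *We have $0<\lambda<1$, $0<h\le v<1$, $\varphi(h)>0$ and $\varphi(-v)/\varphi(h)=\kappa$.*

After multiplying all $f_i$ by a common constant, we may therefore assume that

$$\mu=\varphi(h)\le \frac1m\le\varphi(-v)=L.$$

Worker $i$ evaluates the local map

$$\mathcal T_i(a)=\arg\min_x\Big\{f_i(x)+\frac{m-1}{2m}\|x\|^2-\langle a,x\rangle\Big\}-a.$$

It also stores the sum $y_i$ of everything it has sent. Initially all $y_i$ are zero and $x_0=0$. At iteration $k$, a uniformly random worker $i$ performs

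$$a_k=x_k-y_i,\qquad z_k=\mathcal T_i(a_k)-y_i,\qquad x_{k+1}=x_k+Q(z_k),\qquad y_i\leftarrow y_i+Q(z_k).\tag{3}$$

Only $Q(z_k)$ is broadcast, and each iteration uses fresh randomness. Note that $x_k=\sum_jy_j$ at all times.

Recursion (3) is an error compensation scheme. If worker $i$ last spoke at iteration $l$, then

$$z_k=\big[\mathcal T_i(a_k)-\mathcal T_i(a_l)\big]+\big[z_l-Q(z_l)\big],$$

and the second bracket is its stored compression error. If $f_i$ is quadratic with Hessian $A_i$, the first bracket is $T_i(a_k-a_l)$, where $A_i=\varphi(T_i)$.

**Theorem 1.** *Consider an instance in $\mathcal F_d$ and a $(\theta,\Delta)$-compressor. The iterates of (3) satisfy*

$$\mathbb E\|x_k-x^\star\|^2\le 2m\kappa^2\Big(1-\frac\theta R\Big)^k+mR\Delta^2.$$

With the spherical quantizer, the last term comes only from rounding one scalar per message, so it is cheap to make small. The progress per bit is governed by $(1-4^{-\beta})/\beta$, which is largest as $\beta\to0$. The best use of bits in (3) is thus to send many very coarse messages.

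## 4. ARBITRARY COMPRESSED METHODS

Our main result shows that no protocol improves on this rate in high dimension.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\epsilon,\delta\in(0,1)$, and suppose that*

$$d\ge M^C,\qquad\text{where}\quad M=m+\kappa+\frac1{\kappa-1}+\frac1\epsilon+\frac1\delta.$$

*For every $B$-bit protocol with $B\le d\,(R\log_2(1/\epsilon)-\delta)$, there is an instance in $\mathcal Q_d$ on which*

$$\mathbb P(\|\hat x-x^\star\|\le\epsilon)\le\delta.$$

In the hard instances, each Hessian has only two distinct eigenvalues, and the eigenspaces of different workers are independent and uniformly random. Theorems 1 and 2 together give the exact rate.

**Theorem 3.** *Let $B_d(\epsilon)$ be the least $B$ for which some $B$-bit protocol achieves $\|\hat x-x^\star\|\le\epsilon$ with probability at least $2/3$ on every instance in $\mathcal Q_d$. For every $\epsilon\in(0,1)$,*

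$$R\log_2\frac1\epsilon\ \le\ \liminf_{d\to\infty}\frac{B_d(\epsilon)}d\ \le\ \limsup_{d\to\infty}\frac{B_d(\epsilon)}d\ \le\ R\log_2\frac{3\kappa\sqrt m}\epsilon .$$

*The same bounds hold with $\mathcal F_d$ in place of $\mathcal Q_d$.*

As $\kappa\to1$, the rate $R$ tends to $m$, which is the cost of having each worker describe one vector. As $\kappa\to\infty$, we have $R\sim\frac12\sqrt{(m-1)\kappa}$. For two workers, $R=(\sqrt\kappa+1)^2/(2\sqrt\kappa)$. A single worker could simply transmit its minimizer, so the dependence on $\kappa$ is caused entirely by splitting the data. Since both classes have the same rate, exploiting constant Hessians cannot lower the leading term of the worst-case bit count.

Theorem 3 also limits convergence speed. Suppose a method sends $rd$ bits per iteration and guarantees $\|x_k-x^\star\|\le C_0\rho^k$ with probability $2/3$ on $\mathcal Q_d$, where $r$, $C_0$ and $\rho$ do not depend on $d$. Letting $d\to\infty$ and then $k\to\infty$ gives

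$$\rho\ge2^{-r/R}.$$

For such dimension-free guarantees, this replaces the single-worker threshold $2^{-r}$ of [10]. We make no claim about the limit $k\to\infty$ at fixed $d$.

## 5. PROOFS

### 5.1. Proof of Lemma 1

The definition of $R$ gives $4R(R-m)=(m-1)(\kappa-1)^2/\kappa$. Hence $R>m$ and $0<\lambda<1$. Since $\sigma\geq0$, we have $0<h\le v$.

Put $\alpha=1+\omega$ and $\alpha'=1+(m-1)\lambda$. Substituting the values of $\sigma$ and $\omega$ yields

$$(1+h)(1-v)=\alpha\frac{1-\lambda}{1+\lambda},\qquad \big(1-(m-1)h\big)\big(1+(m-1)v\big)=\alpha'\frac{1-\lambda}{1+\lambda},$$

$$(h+v)^2=\sigma^2+4\omega=\frac{4\omega\alpha\alpha'}{(1+\lambda)^2}.$$

Since $\varphi(t)=\frac{1-(m-1)t}{m(1+t)}$, the first two identities show that $v<1$ and $\varphi(h)>0$. All three together give

$$\frac{(\varphi(-v)-\varphi(h))^2}{\varphi(-v)\varphi(h)}=\frac{4m^2\omega}{(1-\lambda)^2}=\frac{4R(R-m)}{m-1}=\frac{(\kappa-1)^2}\kappa .$$

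The ratio $\varphi(-v)/\varphi(h)$ exceeds one, so it equals $\kappa$. ∎

### 5.2. Proof of Theorem 1

If $x$ is the minimizer in the definition of $\mathcal T_i(a)$, then

$$a=\nabla f_i(x)+(1-1/m)x,\qquad \mathcal T_i(a)=x/m-\nabla f_i(x).$$

For two inputs, let $a',t',x',g'$ be the differences of the inputs, outputs, minimizers and gradients. Then

$$t'-ha'=(1+h)(\mu x'-g'),\qquad t'+va'=(1-v)(Lx'-g').$$

Smoothness and strong convexity give $\langle g'-\mu x',g'-Lx'\rangle\le0$ [23, Theorem 2.1.12]. Therefore

$$\|t'\|^2+\sigma\langle a',t'\rangle\le\omega\|a'\|^2.\tag{4}$$

The vectors $o_i=x^\star/m-\nabla f_i(x^\star)$ satisfy $\sum_io_i=x^\star$ and $o_i=\mathcal T_i((Jo)_i)$. Define

$$e_i=y_i-o_i,\qquad S=\sum_i\|e_i\|^2,\qquad X=\Big\|\sum_ie_i\Big\|^2,\qquad V=S+\frac\sigma2(X-S).$$

Here $X=\|x_k-x^\star\|^2$. As $0\le\sigma<1$ and $S\geq X/m$, we have $X/m\le V\le\max\{S,X\}$. By (2) and $L\le\kappa/m$, initially $X\le1$ and $S\le1/m+\kappa^2$. Thus $V_0\le2\kappa^2$.

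Suppose worker $i$ is chosen. Put $a'=(Je)_i$ and $t'=\mathcal T_i(a_k)-o_i$, so that $z_k=t'-e_i$. The change in $V$ is $\langle2e_i+\sigma a',Q(z_k)\rangle+\|Q(z_k)\|^2$. By Definition 2 and (4), its expectation is at most

$$\theta\big(\|t'\|^2-\|e_i\|^2+\sigma\langle a',t'-e_i\rangle+\Delta^2\big)\le\theta\big(\omega\|a'\|^2-\|e_i\|^2-\sigma\langle a',e_i\rangle+\Delta^2\big).$$

We average over $i$, using

$$\sum_i\|(Je)_i\|^2=(m-2)X+S,\qquad \sum_i\langle(Je)_i,e_i\rangle=X-S.$$

Since $(m-2)\omega=\sigma(1+\lambda)/2$,

$$\omega\big((m-2)X+S\big)-S-\sigma(X-S)=-(1-\lambda)V.$$

Hence $\mathbb EV_{k+1}\le(1-\theta/R)\,\mathbb EV_k+\theta\Delta^2$, and the theorem follows. ∎

### 5.3. Proof of Theorem 2

We follow a public estimate of the solution through the run of the protocol. Its increments turn out to be nearly orthogonal, and only one worker at a time can contribute a large one. Each increment aligns that worker's random matrix with vectors determined by the transcript. A successful run needs so many alignments that a short protocol has too few transcripts to account for them.

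**Conventions.** The letters $C,c$ denote positive absolute constants that may change between occurrences. A random quantity is *bounded* if its norm is always at most $M^C$. We write $X\approx Y$ if

$$\mathbb P\big(\|X-Y\|>M^Cd^{-c}\big)\le M^Cd^{-c}.$$

This relation is preserved by sums of $M^C$ terms and by multiplication with bounded factors. Powers of $\log d$ are absorbed by lowering $c$. The numbers $R$, $1/\omega$ and $1/(1-\lambda)$ are at most $M^C$. The exponent in the hypothesis $d\ge M^C$ is chosen last.

#### Step 1: A random instance

Let $d_0=\lfloor dh/(h+v)\rfloor$. Replace $h$ by $d_0v/(d-d_0)$, which lowers it by at most $4/d$. For the rest of this proof, redefine

$$\omega=hv,\qquad \sigma=v-h,\qquad \lambda=(m-1)\omega,\qquad R=\frac m{1-\lambda}.$$

This lowers $R$ by at most $M^C/d$. Therefore

$$0\le B\le d\,\big(R\log_2(1/\epsilon)-0.9\,\delta\big).\tag{5}$$

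Let $T_1,\dots,T_m$ be independent, uniformly rotated symmetric matrices. Each has eigenvalue $-v$ with multiplicity $d_0$ and eigenvalue $h$ with multiplicity $d-d_0$. Call their common law $\nu$. Then

$$\|T_i\|\le1,\qquad \operatorname{tr}T_i=0,\qquad T_i^2=\omega I-\sigma T_i.\tag{6}$$

For fixed vectors $u,w$, rotation invariance gives

$$\mathbb ET_i=0,\qquad \mathbb E\|T_iw\|^2=\omega\|w\|^2,\qquad \mathbb E\langle u,T_iw\rangle^2\le\frac2d\|u\|^2\|w\|^2.\tag{7}$$

For the last bound, note that the covariance of entries $(j,k)$ and $(l,n)$ is

$$\frac{\operatorname{tr}T_i^2}{d^2+d-2}\Big(\delta_{jl}\delta_{kn}+\delta_{jn}\delta_{kl}-\frac2d\delta_{jk}\delta_{ln}\Big).$$

We need a stability estimate. For symmetric matrices $S_i$ with spectra in $[-v,h]$, the system

$$y_i=r_i+S_i(Jy)_i,\qquad i=1,\dots,m,\tag{8}$$

has a unique solution, and $\|y\|\le M^C\|r\|$. Indeed, with $x=\sum_iy_i$, the system is equivalent to

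$$y_i=(I+S_i)^{-1}(r_i+S_ix),\qquad \sum_i\varphi(S_i)\,x=\sum_i(I+S_i)^{-1}r_i.$$

Here $\sum_i\varphi(S_i)\succeq I/\kappa$ and $\|(I+S_i)^{-1}\|\le L+1\le2\kappa$.

Fix a unit vector $b$, and let $o$ be the solution of

$$o_i=T_i\big(b+(Jo)_i\big).$$

It is bounded by the stability of (8). Put $\zeta=\delta\epsilon^2/(16R)$ and $s^2=(1+\zeta)\omega R$. Worker $i$ receives

$$f_i(x)=s^{-2}F_i(b+sx),\qquad\text{where}\quad F_i(x)=\tfrac12x^T\varphi(T_i)x-b^Tx/m.$$

The Hessian of $f_i$ lies between $\mu I$ and $LI$. At $x=b+\sum_jo_j$ we have $\varphi(T_i)x=x/m-o_i$. Consequently

$$x^\star=\frac1s\sum_jo_j,\qquad \nabla f_i(x^\star)=\frac1s\Big(\frac1m\sum_jo_j-o_i\Big).\tag{9}$$

We will bound the success probability on this random instance. By fixing the random string, we may assume that the protocol is deterministic.

We use two standard facts. First, the $T_i$ remain independent given any partial transcript. A bit sent by worker $i$ changes only the conditional law of $T_i$, because it imposes a condition on $T_i$ alone.

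Second, on a compact connected manifold with Ricci curvature at least $K>0$, the normalized volume satisfies the transport inequality $W_2^2\le(2/K)\,\mathrm{KL}$ [24]. Here $W_2$ is the quadratic Wasserstein distance. The group $SO(d)$ with the Frobenius metric has $K=(d-2)/4$ [25, Appendix F]. The law $\nu$ is the image of its volume under a 2-Lipschitz map. Lifting densities to $SO(d)$ gives, for every law $\nu'$,

$$W_2^2(\nu',\nu)\le \frac Cd\,\mathrm{KL}(\nu'\|\nu).$$

Apply this to the conditional law of $T_i$ given a random element $Z$, with optimal couplings chosen measurably [26, Corollary 5.22]. From $T_i$, $Z$ and fresh randomness, we obtain a matrix $T_i'$ that has law $\nu$ given $Z$ and satisfies

$$\mathbb E\big\|\mathbb E[T_i\mid Z]\big\|_F^2\le\mathbb E\|T_i-T_i'\|_F^2\le\frac Cd\,I(T_i;Z).\tag{10}$$

The first inequality is Jensen's, since $\mathbb E[T_i'\mid Z]=0$.

#### Step 2: Extra bits and checkpoints

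Let $\bar T_i$ be the conditional mean of $T_i$ given the current transcript, and let $\tau=d^{-1/8}$. Call worker $i$ *settled* if the conditional variance of $\langle u,T_iw\rangle$ is at most $\tau$ for all unit vectors $u,w$. By (7), all workers are settled initially.

We extend the protocol as follows. After each original bit, and for as long as the speaker is not settled, take a violating pair $u,w$ determined by the transcript. The speaker announces whether

$$Z=\langle u,(T_i-\bar T_i)w\rangle$$

is nonnegative. The original protocol ignores these extra bits. We abort if their total number reaches $\lceil\sqrt d\rceil$.

The extended protocol has at most $2^{B+\sqrt d+1}$ complete transcripts. By (5) and (10), at every stopping time

$$\sum_i\mathbb E\|\bar T_i\|_F^2\le M^C.\tag{11}$$

Each $\bar T_i$ is a martingale. Since $|Z|\le2$, an extra bit raises the conditional expectation of $\|\bar T_i\|_F^2$ by at least

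$$\mathbb E\big(\mathbb E[Z\mid\text{bit}]\big)^2\ge(\mathbb E|Z|)^2\ge\tau^2/4,$$

where the expectations are conditional on the preceding transcript. The expected number of extra bits is thus at most $M^Cd^{1/4}$. We abort with probability at most $M^Cd^{-1/4}$.

A *turn* consists of an original bit and the extra bits that follow it. A turn changes the conditional law of only one worker. Unless we abort, all workers are settled at the end of every turn.

At any time, define the public vectors $\bar o_i,\bar a_i$ by

$$\bar o_i=\bar T_i\bar a_i,\qquad \bar a_i=b+(J\bar o)_i.$$

They are well defined and bounded, because the spectrum of $\bar T_i$ lies in $[-v,h]$. Put $\gamma=\delta/(5R\log_2(2/\epsilon))$. Choose $\eta=M^{-C}$ so small that $\eta\|\bar a_i\|\le\frac12\sqrt{\gamma\omega\zeta}$ always.

Checkpoint $0$ is the start. Checkpoint $n$ is the first end of a turn at which some $\bar T_i$ is at Frobenius distance more than $\eta$ from its value at checkpoint $n-1$. If there is no such turn, checkpoint $n$ is the end of the protocol. A superscript $n$ denotes the value at checkpoint $n$. Since a turn affects only one worker, for each $n$

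$$\|\bar T_i^n-\bar T_i^{n-1}\|_F\le\eta\quad\text{for all but at most one } i.\tag{12}$$

Martingale increments are orthogonal. By (11), the probability that checkpoint $N$ precedes the end is at most $M^C/(N\eta^2)$. Fix $N\le M^C$ such that this probability is at most $\delta/2$.

#### Step 3: The error of the public estimate

**Lemma 2.** *Fix $n\le N$. Let $\Pi$ be the transcript at checkpoint $n$, and put $e_i^n=o_i-\bar o_i^n$.*

*(a) If $H$ is a bounded matrix determined by $\Pi$, with $\mathbb E\|H\|_F^2\le M^C$, then $He_i^n\approx0$. In particular, $\langle u,e_i^n\rangle\approx0$ for every bounded vector $u$ determined by $\Pi$.*

*(b) If $i\ne j$, then $\langle e_i^n,e_j^n\rangle\approx0$.*

*Proof.* Set $r_i=(T_i-\bar T_i^n)\bar a_i^n$ if all workers are settled at checkpoint $n$, and $r_i=0$ otherwise. Outside the abort event,

$$e_i^n=r_i+T_i(Je^n)_i.\tag{13}$$

The $r_i$ are bounded. Given $\Pi$, they are independent and centered, with covariance at most $M^C\tau I$.

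We approximate the solution of (13) by a series in which $T_i$ is repeatedly replaced by a copy with law $\nu$. Let $K=\lceil\ln d/(1-\lambda)\rceil$, and let the $\xi_i^\ell$ be independent $\mathcal N(0,d^{-2}I)$ vectors. Define

$$z_i^0=r_i+\xi_i^0,\qquad z_i^\ell=T_i^{(\ell)}(Jz^{\ell-1})_i+\xi_i^\ell\quad(1\le\ell\le K),$$

and write $\Pi_\ell=(\Pi,z^0,\dots,z^{\ell-1})$, with $\Pi_0=\Pi$. Here $T_i^{(\ell)}$ is the copy in (10) for $Z=(\Pi_{\ell-1},z_i^{\ell-1})$.

By induction, the triples $(T_i,z_i^\ell,T_i^{(\ell+1)})$ are independent over $i$ given $\Pi_\ell$. Indeed, revealing $z^\ell$ conditions each triple separately. The next triple of worker $i$ is then generated from its current triple, $\Pi_{\ell+1}$ and fresh randomness. It follows also that $T_i^{(\ell+1)}$ has law $\nu$ given $\Pi_{\ell+1}$.

Given $\Pi_\ell$, the vectors $z_i^\ell$ are therefore independent and centered. By (7), for $\ell\geq1$,

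$$\mathbb E\|z^\ell\|^2=\lambda\,\mathbb E\|z^{\ell-1}\|^2+m/d.$$

Hence $\mathbb E\|z^\ell\|^2\le M^C(\lambda^\ell+1/d)$.

Let $\Gamma_\ell$ be the largest spectral norm of the covariances of the $z_i^\ell$ given $\Pi_\ell$. Then $\mathbb E\Gamma_\ell\le M^C\tau$. This follows from settledness for $\ell=0$, and from (7) for $\ell\ge1$. If a random matrix $H$ is independent of $z_j^\ell$ given $\Pi_\ell$, we conclude that

$$\mathbb E\|Hz_j^\ell\|\le\mathbb E\big[\|H\|_F\,\Gamma_\ell^{1/2}\big]\le M^C\big(\tau\,\mathbb E\|H\|_F^2\big)^{1/2}.\tag{14}$$

The added noise limits the information revealed. With $T=(T_1,\dots,T_m)$, the capacity bound for a Gaussian channel gives

$$I(T;z^\ell\mid\Pi_\ell)\le\frac{md}2\ln\big(1+d\,\mathbb E\|z^\ell\|^2\big).$$

By the chain rule, $I(T;\Pi_\ell)\le M^Cd\log^2d$ for $\ell\le K$. Then (10) yields

$$\mathbb E\|T_i-T_i^{(\ell)}\|_F^2\le M^C\log^2d.$$

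Now put $y=\sum_{\ell=0}^Kz^\ell$. It satisfies

$$y_i-r_i-T_i(Jy)_i=\sum_{\ell=0}^K\xi_i^\ell+\sum_{\ell=1}^K\sum_{j\ne i}\big(T_i^{(\ell)}-T_i\big)z_j^{\ell-1}-T_i(Jz^K)_i.$$

The first and last terms have expected norm at most $M^Cd^{-c}$. So does the middle term, by (14): for $j\ne i$, the matrix $T_i^{(\ell)}-T_i$ is independent of $z_j^{\ell-1}$ given $\Pi_{\ell-1}$. Comparing with (13) and using the stability of (8), we get $y\approx e^n$.

For (a), apply (14) to each term of $Hy_i$. For (b), expand $\langle y_i,y_j\rangle$ into the terms $\langle z_i^{\ell'},z_j^\ell\rangle$. By symmetry we may assume $\ell'\le\ell$. Then (14) applies with $H=(z_i^{\ell'})^T$. ∎

#### Step 4: The geometry of a successful run

For $1\le n\le N$, put

$$D_{i,n}=\bar o_i^n-\bar o_i^{n-1}=e_i^{n-1}-e_i^n,\qquad p_{i,n}=\|D_{i,n}\|^2.$$

Note that $\bar o^0=0$. We draw four consequences from Lemma 2.

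*(i) The vectors $b$ and $D_{i,n}$ have pairwise inner products $\approx0$.*

Lemma 2(a), at checkpoints $n-1$ and $n$, shows that $D_{i,n}$ is nearly orthogonal to $b$ and to every $D_{j,l}$ with $l<n$. For $i\ne j$, expand $\langle e_i^{n-1},e_j^{n-1}\rangle$ using $e_i^{n-1}=D_{i,n}+e_i^n$. Parts (a) and (b) then give $\langle D_{i,n},D_{j,n}\rangle\approx0$.

*(ii) For each $n$, at most one increment is large.*

Lemma 2(a) with $H=\bar T_i^{n-1}$, which is allowed by (11), gives $\bar T_i^{n-1}D_{j,n}\approx0$ for every $j$. Hence

$$D_{i,n}\approx(\bar T_i^n-\bar T_i^{n-1})\bar a_i^n.$$

By (12) and the choice of $\eta$, the following holds for every $n$, except with probability $M^Cd^{-c}$:

$$p_{i,n}\le\gamma\omega\zeta\quad\text{for all but at most one } i.\tag{15}$$

*(iii) The vector $T_i\bar a_i^n$ is aligned with the increments of worker $i$.*

Settledness and Chebyshev's inequality give $\langle u,T_i\bar a_i^n\rangle\approx\langle u,\bar o_i^n\rangle$ for every bounded $u$ known at checkpoint $n$. In particular, $\langle\bar a_i^n,T_i\bar a_i^n\rangle\approx0$ by (i). Using (i) and (6), we obtain

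$$\langle T_i\bar a_i^n,D_{i,l}\rangle\approx p_{i,l}\quad(l\le n),\qquad \|T_i\bar a_i^n\|^2\approx\omega\Big(1+\sum_{j\ne i}\sum_{l\le n}p_{j,l}\Big).\tag{16}$$

*(iv) Success requires a large total increment.*

At checkpoint $0$, Lemma 2 says that $b,o_1,\dots,o_m$ are nearly orthogonal. By (6), $\|o_i\|^2\approx\omega(1+\sum_{j\ne i}\|o_j\|^2)$. Summing over $i$ gives

$$\Big\|\sum_io_i\Big\|^2\approx\sum_i\|o_i\|^2\approx\frac{m\omega}{1-\lambda}=\omega R.\tag{17}$$

By (9) and $mL\ge1$, the instance belongs to $\mathcal Q_d$ except with probability $M^Cd^{-c}$.

Suppose the protocol has ended by checkpoint $N$ and succeeds. Then $u=\sum_i\bar o_i^N-s\hat x$ has norm at most $M^C$. Define $u=0$ on transcripts where there is no output yet or this norm bound fails, so that Lemma 2(a) applies to $u$. On success,

$$\epsilon^2s^2\ge\Big\|\sum_ie_i^N+u\Big\|^2\ge\Big\|\sum_ie_i^N\Big\|^2+2\Big\langle u,\sum_ie_i^N\Big\rangle\approx\omega R-\sum_{i,n}p_{i,n}.\tag{18}$$

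The last relation uses Lemma 2(a), (i) and (17).

We next make the orthogonality exact. Let $W$ be the matrix with columns $b$ and $D_{i,n}$. Write $W=U(W^TW)^{1/2}$, where $U$ has orthonormal columns $u_0$ and $u_{i,n}$, determined by the transcript. Positive semidefinite matrices satisfy $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ [27, Theorem X.1.1]. So (i) gives $b\approx u_0$ and $D_{i,n}\approx\sqrt{p_{i,n}}\,u_{i,n}$. Define

$$a_{i,n}=u_0+\sum_{j\ne i}\sum_{l\le n}\sqrt{p_{j,l}}\,u_{j,l},$$

so that $a_{i,n}\approx\bar a_i^n$.

Apply the inequality $t^2\ge2\sqrt p\,t-p$ to the first relation in (16). For a suitable $\chi=M^Cd^{-c}$, except with probability $\chi$,

$$\langle T_ia_{i,n},u_{i,l}\rangle^2\ge q_{i,l}:=\max\{p_{i,l}-\chi,0\}\qquad\text{for all } i \text{ and } l\le n.\tag{19}$$

For $0\le n\le N$, set

$$g_{i,n}=\omega\Big(1+2\zeta+\sum_{j\ne i}\sum_{l\le n}q_{j,l}\Big)-\sum_{l\le n}q_{i,l},$$

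$$G_n=\sum_ig_{i,n}=(1-\lambda)\Big(\omega R(1+2\zeta)-\sum_i\sum_{l\le n}q_{i,l}\Big).$$

For $d\ge M^C$, all approximation errors, including $mN\chi$, are much smaller than $\omega\zeta$. Therefore, outside an event $\mathcal B$ of probability at most $\delta/2+M^Cd^{-c}$, a successful run satisfies (15), (19) and

$$\operatorname{dist}\big(T_ia_{i,n},\operatorname{span}(u_{i,1},\dots,u_{i,n})\big)^2\le g_{i,n}-\omega\zeta\qquad\text{for all } i \text{ and } n\geq1,\tag{20}$$

$$G_N/G_0\le\epsilon^2+4\zeta.\tag{21}$$

Here (20) follows from (16) and (19). Inequality (21) follows from (18), which gives $\sum_{i,n} q_{i,n}\ge\omega R(1-\epsilon^2-2\zeta)$.

Call a transcript *admissible* if it satisfies (15), (21) and $g_{i,n}\ge\omega\zeta$ for all $i,n$. These conditions depend on the transcript alone. Every successful run outside $\mathcal B$ has an admissible transcript.

#### Step 5: The cost of an admissible transcript

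**Lemma 3.** *Every admissible transcript satisfies*

$$\sum_{i,n}\ln\Big(1+\frac{q_{i,n}}{g_{i,n}}\Big)\ge(1-\gamma)R\,\ln\frac1{\epsilon^2+4\zeta}.$$

*Proof.* We move a point $(t_1,\dots,t_m)$ continuously from the origin. In stage $n$, raise each $t_i$ by $q_{i,n}$, one coordinate at a time. Start with the exceptional coordinate in (15), if there is one. Along the path, put

$$t=\sum_it_i,\qquad g_i=\omega(1+2\zeta+t)-(1+\omega)t_i,\qquad G=\sum_ig_i.$$

At the end of stage $n$ we have $g_i=g_{i,n}$.

Suppose coordinate $i$ is moving in stage $n$ and still has to rise by $w$. Each coordinate that moves after it in this stage rises by at most $\gamma\omega\zeta$. Thus

$$g_i\ge g_{i,n}+w-\lambda\gamma\omega\zeta\ge(1-\gamma)(g_{i,n}+w).$$

Since $g_i$ decreases only while $t_i$ moves, it is positive along the whole path. Integrating over $w$ gives

$$(1-\gamma)\sum_i\int\frac{dt_i}{g_i}\le\sum_{i,n}\ln\Big(1+\frac{q_{i,n}}{g_{i,n}}\Big).$$

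On the other hand, $(1+\omega)\,dt_i=\omega\,dt-dg_i$ and $dG=-(1-\lambda)\,dt$. We have $\sum_i1/g_i\ge m^2/G$. The $g_{i,0}$ are all equal, so the inequality of arithmetic and geometric means gives $\sum_i\ln(g_{i,0}/g_{i,N})\ge m\ln(G_0/G_N)$. Hence

$$(1+\omega)\sum_i\int\frac{dt_i}{g_i}=\omega\int\sum_i\frac{dt}{g_i}+\sum_i\ln\frac{g_{i,0}}{g_{i,N}}\ge\Big(\frac{\omega m^2}{1-\lambda}+m\Big)\ln\frac{G_0}{G_N}.$$

The coefficient on the right equals $(1+\omega)R$. The lemma now follows from (21). ∎

#### Step 6: Counting transcripts

Fix an admissible transcript. This fixes all $a_{i,n}$, $u_{i,n}$, $q_{i,n}$ and $g_{i,n}$. We bound the *unconditional* probability that $T_1,\dots,T_m$ satisfy (19) and (20) for these data.

Fix $i$, and let $E$ be the span of $u_0$ and all $u_{j,l}$ with $j\ne i$. It contains every $a_{i,n}$. The law of $T_i$ is invariant under conjugation by orthogonal maps that fix $E$ pointwise. We may therefore treat $T_i$ as fixed and $u_{i,1},\dots,u_{i,N}$ as a uniformly random orthonormal sequence in $E^\perp$.

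Condition on $u_{i,1},\dots,u_{i,n-1}$, and let $Y$ be the component of $T_ia_{i,n}$ orthogonal to them. If $q_{i,n}>0$, then (19) and (20) require $Y\ne0$ and

$$\langle Y,u_{i,n}\rangle^2\ge\frac{q_{i,n}}{q_{i,n}+g_{i,n}}\,\|Y\|^2.$$

The vector $u_{i,n}$ is uniform on the unit sphere of a subspace of dimension $k\ge d-mN$. Projecting $Y$ onto this subspace can only shorten it. A squared coordinate of a uniform unit vector in $\mathbb R^k$ has law $\mathrm{Beta}(\frac12,\frac{k-1}2)$, which is stochastically dominated by $\mathrm{Beta}(1,\frac{k-1}2)$. It therefore exceeds $t$ with probability at most $(1-t)^{(k-1)/2}$. So the conditional probability of the requirement is at most

$$(1+q_{i,n}/g_{i,n})^{-(d-mN-1)/2}.$$

When $q_{i,n}=0$, this bound equals one and holds trivially.

Multiply these bounds over $n$, and then over the independent workers. By Lemma 3 and the choices of $\zeta$ and $\gamma$, the probability of (19) and (20) is at most

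$$2^{-(d-mN-1)(R\log_2(1/\epsilon)-2\delta/5)}\le2^{-d(R\log_2(1/\epsilon)-\delta/2)}.$$

There are at most $2^{B+\sqrt d+1}$ transcripts. A union bound and (5) give

$$\mathbb P(\text{success})\le\mathbb P(\mathcal B)+2^{\sqrt d+1-0.4\,\delta d}\le\tfrac34\delta.$$

This holds for every value of the random string, and hence for the randomized protocol. By (17), the instance lies in $\mathcal Q_d$ with probability more than $3/4$. Some instance in $\mathcal Q_d$ therefore has success probability at most $\delta$. ∎

### 5.4. Proof of Theorem 3

The lower bound follows from Theorem 2 by letting $\delta\to0$. It also holds for the larger class $\mathcal F_d$.

For the upper bound on $\mathcal F_d$, run (3) with the spherical quantizer of rate $\beta$ and $\Delta=1/d$, for

$$k=\Big\lceil\frac R\theta\ln\frac{9m\kappa^2}{\epsilon^2}\Big\rceil$$

iterations. For large $d$, Theorem 1 gives $\mathbb E\|x_k-x^\star\|^2\le\epsilon^2/3$. By Markov's inequality, the method succeeds with probability at least $2/3$.

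It remains to count bits. The number $k$ stays bounded as $d\to\infty$. By (4), each $\mathcal T_i$ is $v$-Lipschitz. In the notation of Section 5.2, each compressor input therefore has norm at most $\sum_j\|e_j\|$. One iteration increases this sum to at most twice its value plus one. All transmitted norms are thus bounded independently of $d$, and each message takes $\beta d+O(\log d)$ bits. Hence

$$\limsup_{d\to\infty}\frac{B_d(\epsilon)}d\le\beta+\frac{\beta R}{1-4^{-\beta}}\ln\frac{9m\kappa^2}{\epsilon^2}.$$

As $\beta\to0$, the right side tends to $R\log_2(3\kappa\sqrt m/\epsilon)$. ∎

## 6. CONCLUSIONS

We determined the leading term of the broadcast bit complexity of smooth strongly convex optimization, in the limit of high dimension followed by high accuracy. An error-compensated incremental method attains it, and no randomized protocol improves it, even on quadratics with locally known Hessians.

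The method that attains the constant uses shared randomness, exact local minimization and an exponentially large codebook. The lower bound needs a dimension that is a large power of the problem parameters. It remains open whether the same constant can be reached with efficient computation, and how the complexity behaves when $d$ is comparable to $\sqrt\kappa$.
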